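\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE\bf Filling Every Day's Valley Without Negotiation:\\ The Optimal Tracking Regret of One-Way Charging Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, what a distribution company loses when it coordinates electric vehicles (EVs) by one-way broadcast instead of daily negotiation. The company observes only total loads, and it is compared with each day's optimal schedule. Apart from the forecast error, which negotiation also pays, the total loss on a fixed fleet is bounded for all time, however the base load moves. With $T$ slots per day and total fleet size $\Delta$, this loss is $\Theta(T\Delta^2)$ for general rate limits and $\Theta(\Delta^2\log T)$ for charging windows. It is paid again once per turnover of the fleet, and it does not otherwise depend on the number of customers. The lower bounds hold for every one-way protocol. For windows our protocol runs in polynomial time. For general rate limits no polynomial-time protocol comes close, under a standard cryptographic assumption.
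\end{abstract}

\begin{IEEEkeywords}
Demand response, electric vehicles, one-way communication, online learning, tracking regret, valley filling
\end{IEEEkeywords}

\section{Introduction}

EV charging can be moved into the hours when other demand is low. The best way to do so depends on the base load, which changes daily, and on charging constraints that only the customers know. Decentralized algorithms such as \cite{gtl,mch} compute the valley-filling schedule by exchanging prices and tentative schedules many times before charging begins.

Ma, Gupta and Topcu \cite{mgt} asked whether this negotiation can be dropped. In their scheme the company publishes past total loads and the customers learn from them. Over $K$ days they obtain regret $O(\sqrt K)$ against the best \emph{fixed} schedule. The company's actual objective, however, is the optimum of each day. Against this benchmark they state a \emph{tracking regret} of order $\sqrt K(1+P_K)$, where $P_K$ is the path length of the daily optimal schedules. Ordinary changes in weather make $P_K$ proportional to $K$, and the bound is then vacuous. It was left open whether one-way communication can do the job of the negotiation.

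We show that it can, and we find the cost. Let $E_K$ be the cumulative squared error of the base-load forecast, $\Delta$ the total size of the fleet, and $V_K$ its cumulative turnover. Negotiation on the forecast guarantees tracking regret $E_K$. Our contributions are as follows.

First, we give a deterministic one-way protocol whose tracking regret is at most
\begin{equation}\label{eq:intro}
(1+4\gamma)E_K+\frac{12\Lambda}{\gamma}\,\Delta^2(1+V_K),
\end{equation}
for any chosen $\gamma\in(0,1/2]$. Here $\Lambda=O(T)$ for the general constraints of \cite{mgt}, and $\Lambda=12\ln T$ for charging windows. Neither the horizon nor the path length appears. If there is no forecast, the bound holds with $E_K=\sum_k\|D^k-D^{k-1}\|^2$, although the base loads $D^k$ are never observed.

Second, both orders of $\Lambda$ are optimal. This remains so if any constant is allowed in front of $E_K$, and if customers may signal through their loads. The polynomial dependence on $T$ is special to EVs. For general polymatroid constraints the optimal dependence is exponential.

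Third, the two classes differ computationally. The protocol for windows is efficient. For general rate limits, a polynomial-time protocol with regret $\mathrm{poly}(T)(E_K+\Delta^2K^{0.99})$ would break local pseudorandom generators.

Dynamic regret bounds have improved since \cite{mgt}. The rate is $O(\sqrt{K(1+P_K)})$ for convex losses \cite{zlz} and $O(1+P_K)$ for smooth strongly convex losses \cite{msjr}, and there are refinements for slowly varying gradients \cite{zzzz}. These bounds are at least linear in $P_K$. Another line of work learns the response to prices. It includes affine demand models \cite{jtz}, Thompson sampling over load clusters with i.i.d.\ daily targets from a finite set \cite{tma}, and feedback optimization with convergence to stationary points \cite{yu}; see also \cite{jsa,shang}. To our knowledge, no earlier result bounds the loss against the daily optima uniformly over horizons, base-load sequences and unknown fleets.

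We use several known tools. Mixtures of greedy schedules are used in \cite{mla} to disaggregate the load of a \emph{known} fleet. Our update is a regression step of exponentiated-gradient type \cite{kw,hw}, with a shifted entropy as in \cite{bcns}. It acts on a synthetic population, as in private multiplicative weights \cite{hr}. The regularizer for general constraints uses chaining, which is applied to online regression in \cite{gg}. The hardness proof adapts an encoding from \cite{dv}. The main new ingredients are a multiscale rounding of EV constraints, which gives the sharp order $T$ with no logarithm of $K$, and a masking argument that applies to all protocols.

Section~\ref{s2} formulates the problem. Section~\ref{s3} gives the protocol and its guarantee, and Section~\ref{s4} the lower bounds. Section~\ref{s5} contains extensions, and Section~\ref{s6} concludes. Proofs are in the Appendix.

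\section{Problem Formulation}\label{s2}

A day has $T\ge2$ slots, and $\|\cdot\|$ is the Euclidean norm. As in \cite{mgt}, a customer has rate limits $x^{\rm low}\le x\le x^{\rm up}$ and requires total energy $S$. We describe her by the \emph{type} $\theta=(l,u,s)$, where $l=x^{\rm low}$, $u=x^{\rm up}-x^{\rm low}$ and $s=S-\sum_tl(t)$. Her feasible set is
\[
\mathcal F(\theta)=\Big\{l+g:\ 0\le g\le u,\ \sum_t g(t)=s\Big\}\neq\emptyset .
\]
Replacing $u(t)$ by $\min\{u(t),s\}$ does not change this set, so we assume $u(t)\le s$. The \emph{size} of the type is
\[
|\theta|=\|l\|+\max_{x\in\mathcal F(\theta)}\|x-l\|.
\]
If $l=0$, this is the largest norm of a feasible profile. A \emph{window type} has $l=0$, with $u$ constant on an interval of slots and zero elsewhere.

On day $k$ the fleet consists of any finite number of customers, with types $\theta_i^k$ satisfying $\sum_i|\theta_i^k|\le\Delta$. Only the bound $\Delta$ is public. Let $\pi^k$ be the probability measure that puts mass $|\theta_i^k|/\Delta$ on $\theta_i^k/|\theta_i^k|$ for each nonzero type, and the remaining mass on the zero type. The \emph{turnover} is
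\[
V_K=\sum_{k=2}^K d_{\rm TV}(\pi^k,\pi^{k-1}).
\]
It is zero for a fixed fleet. Replacing the entire fleet adds at most one.

Customer $i$ chooses $x_i^k\in\mathcal F(\theta_i^k)$ at the start of day $k$. The base load $D^k\in\R^T$ is arbitrary and may even depend on these choices. The total load is $p^k=D^k+\sum_ix_i^k$, and the company's cost is $\|p^k\|^2$. The tracking regret is
\begin{equation}\label{eq:regret}
R_K=\sum_{k=1}^K\Big(\|p^k\|^2-\min_{x_i\in\mathcal F(\theta_i^k)}\Big\|D^k+\sum_ix_i\Big\|^2\Big).
\end{equation}
The optimal total load is the point of least norm in a convex set. Hence each summand is at least the squared distance from $p^k$ to that optimum.

Before day $k$ an arbitrary vector $M^k$ becomes public. Fix $\kappa\in\{0,1\}$, put $D^0=0$, and define
\[
e^k=D^k-\kappa D^{k-1}-M^k,\qquad E_K=\sum_{k=1}^K\|e^k\|^2 .
\]
For $\kappa=0$, $M^k$ forecasts the base load. For $\kappa=1$, it forecasts the change since the previous day. The case $\kappa=1$, $M^k\equiv0$ has the information flow of \cite{mgt}.

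In a \emph{one-way protocol}, $x_i^k$ is a function of $M^1,\dots,M^k$, of $p^1,\dots,p^{k-1}$, of customer $i$'s own types so far, and possibly of shared or private randomness. This covers any broadcast that the company can compute from its observations. A protocol has \emph{guarantee $(A,B)$} if, for every instance and every $K$,
\begin{equation}\label{eq:AB}
R_K\le A\,E_K+B\,\Delta^2(1+V_K).
\end{equation}
For randomized protocols both sides are taken in expectation.

\section{Online Learning Framework}\label{s3}

The company maintains a synthetic fleet. Each day it solves the valley-filling problem for that fleet and posts the resulting total load as the price. It then corrects the synthetic fleet using the total load that actually occurs.

\textbf{Customer perspective:} An \emph{order} $\sigma$ is a permutation of the slots. It \emph{sorts} $m\in\R^T$ if $m(\sigma_1)\le\dots\le m(\sigma_T)$. The greedy profile $X(\theta,\sigma)$ fills the slots in this order:
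\begin{equation}\label{eq:greedy}
X(\theta,\sigma)(\sigma_t)=l(\sigma_t)+\Big[s-\sum_{j<t}u(\sigma_j)\Big]_0^{u(\sigma_t)},
\end{equation}
where $[\cdot]_0^u$ denotes clipping to $[0,u]$. Among feasible profiles it maximizes the energy in every initial segment of $\sigma$. By summation by parts, it minimizes $\ip mx$ over $\mathcal F(\theta)$ whenever $\sigma$ sorts $m$. For probability measures $\rho$ on types and $\mu$ on orders, $X(\rho,\mu)$ denotes the corresponding average.

The company broadcasts a price $m^k$ and a distribution $\mu^k$ on at most $T$ orders, all of which sort $m^k$. Customer $i$ charges
\begin{equation}\label{eq:cust}
x_i^k=X(\theta_i^k,\mu^k).
\end{equation}
This deterministic profile is feasible and exactly minimizes her bill $\ip{m^k}{x}$. The distribution only tells her how to break ties.

\textbf{Company perspective:} The next two lemmas reduce control to prediction.

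\begin{lemma}\label{lem:plan}
Let $c\in\R^T$, and let $\rho$ be a probability measure on a compact set of types. There are $m\in\R^T$ and a distribution $\mu$ on at most $T$ orders, all sorting $m$, such that $m=c+\Delta X(\rho,\mu)$.
\end{lemma}

\begin{lemma}\label{lem:gap}
If every customer minimizes $\ip{m^k}{x}$ over her feasible set, then the $k$-th summand of \eqref{eq:regret} is at most $\|p^k-m^k\|^2$.
\end{lemma}

For $\kappa=0$, two-way negotiation on the forecast ends at a price $m^k=M^k+\sum_ix_i^k$ to which all customers best respond. By Lemma~\ref{lem:gap} it satisfies \eqref{eq:AB} with $(A,B)=(1,0)$. Thus $B$ measures the cost of one-way communication.

\subsection{Design of the Regularizer}

A \emph{model of complexity $\Lambda$} for a class of types is a pair $(\Theta,\Psi)$. Here $\Theta$ is a compact set of types, which may carry labels from a finite set. The function $\Psi$ is convex and weakly continuous on the probability measures on $\Theta$. Its directional derivatives at $\rho$ are given by integration against a continuous function $\nabla\Psi(\rho)$ on $\Theta$. With
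\[
\mathcal B(\pi,\rho)=\Psi(\pi)-\Psi(\rho)-\ip{\nabla\Psi(\rho)}{\pi-\rho},
\]
we require the following.
\begin{itemize}
\item[(P1)] $\Psi$ and all the functions $\nabla\Psi(\rho)$ take values in $[0,\Lambda]$.
\item[(P2)] $\|X(\pi,\sigma)-X(\rho,\sigma)\|^2\le\mathcal B(\pi,\rho)$ for all $\pi,\rho,\sigma$.
\item[(P3)] Each type of size zero or one in the class is assigned a probability measure on $\Theta$ with the same greedy profiles.
\end{itemize}

\begin{proposition}\label{prop:model}
Window types have a model of complexity $12\ln T$ with fewer than $T^3$ points. The class of all types has a model of complexity $CT$, where $C$ is an absolute constant.
\end{proposition}

Fix such a model, with $\Lambda\ge3$. Put $p^0=0$, $X(\cdot,\mu^0)=0$, $G=(1+\kappa)\Delta$, and
\[
\Phi^k(\rho)=\Delta\big(X(\rho,\mu^k)-\kappa X(\rho,\mu^{k-1})\big).
\]

\begin{algorithm}[H]
\caption{(parameter $\gamma\in(0,1]$)}\label{alg}
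\begin{algorithmic}[1]
\STATE Let $\rho^1$ minimize $\Psi$.
\FOR{$k=1,2,\dots$}
\STATE Estimate the base load by $c^k=M^k+\kappa\big(p^{k-1}-\Delta X(\rho^k,\mu^{k-1})\big)$.
\STATE Apply Lemma~\ref{lem:plan} to $(c^k,\rho^k)$ and broadcast $(m^k,\mu^k)$. Customers follow \eqref{eq:cust}.
\STATE Observe $p^k$ and put $r^k=p^k-m^k$.
\STATE Let $\rho^{k+1}$ minimize $G^2\mathcal B(\rho,\rho^k)-2\gamma\ip{r^k}{\Phi^k(\rho)}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The minimizers exist by weak compactness. The algorithm uses only public data, so the customers could also run it themselves from the published loads.

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
Let $\gamma\in(0,1/2]$. For all fleets, base loads and forecasts, and all $K$, Algorithm~\ref{alg} satisfies
\[
R_K\le(1+4\gamma)E_K+\frac{12\Lambda}{\gamma}\Delta^2(1+V_K),
\]
where $\Lambda=CT$ for general types and $\Lambda=12\ln T$ for window types. If $\kappa=0$ and the forecasts are exact, the choice $\gamma=1$ gives $R_K\le\Lambda\Delta^2(1+V_K)$.
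\end{theorem}

For example, take a fixed fleet of window types and exact forecasts. The excess cost summed over an infinite horizon is at most $12\Delta^2\ln T$, even if each day's base load is unrelated to all earlier ones. With no forecast and a base load that moves by $\delta$ per day, the long-run excess is $O(\delta^2)$ per day. Bounds linear in the path length give order $\delta$ at best when the optimum moves at that speed.

For windows, a day's computation consists of a quadratic program, a linear program and a multiplicative update. It takes polynomial time, independently of the number of customers (Appendix~\ref{app:model}).

\section{Limits of One-Way Communication}\label{s4}

\subsection{Optimality of the Regret Bound}

Customers could try to reveal their constraints through small perturbations of their loads. The next theorem allows for this. Its last part concerns devices whose feasible set is the base polytope of a polymatroid, with size again the largest norm of a feasible profile. Such devices also respond greedily to prices, and they include all types with $l=0$.

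\begin{theorem}\label{thm:lower}
Let $T\ge4$ and $\kappa=0$. Suppose that a one-way protocol has guarantee $(A,B)$ on one of the following classes. Then $A\ge1$ and, whatever the value of $A$,
\begin{itemize}
\item[(i)] $B\ge(T-2)/32$ for general types;
\item[(ii)] $B\ge\lfloor\log_2(T-1)\rfloor/32$ for window types;
\item[(iii)] $B=\Omega(2^T/T^{3/2})$ for polymatroid devices.
\end{itemize}
More precisely, for every integer $V\ge0$ there is a random instance with two customers and $V_K\le V$ on which $\Ex[R_K-AE_K]$ is at least $\Delta^2(1+V)$ times the stated bound.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that for every fixed $A>1$ the best $B$ is $\Theta(T)$ for general types and $\Theta(\log T)$ for windows. The bounds on $B$ also hold for $\kappa=1$. Indeed, supplying the differences $M^k-M^{k-1}$, with $M^0=0$, conveys the same information and at most quadruples $E_K$.

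\subsection{Computational Complexity}

We use the assumption that local pseudorandom generators with polynomial stretch exist, in the form adopted in \cite{dv}.

\begin{assumption}\label{as:prg}
For every constant $c'>1$ there are a constant $q$ and a predicate $P:\{0,1\}^q\to\{0,1\}$ with the following property. Let $w\in\{0,1\}^n$ be uniform and secret. Given $n^{c'}$ independent uniform $q$-tuples $(i_1,\dots,i_q)$ of distinct indices, no polynomial-time algorithm distinguishes the bits $P(w_{i_1},\dots,w_{i_q})$ from independent fair bits with advantage greater than $1/3$.
\end{assumption}

Call a protocol \emph{efficient} if each day-$k$ schedule, including any broadcast on which it depends, is computed in time polynomial in $T$, $k$ and the encoding lengths of $\Delta$, the forecasts and the customer's own type.

\begin{theorem}\label{thm:hard}
Let $\kappa=0$, and let $c>0$ and $\beta\in(0,1]$ be constants. Under Assumption~\ref{as:prg}, no efficient one-way protocol guarantees $R_K\le T^c(E_K+\Delta^2K^{1-\beta})$ for all fixed fleets of general types.
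\end{theorem}

\section{Extensions}\label{s5}

\subsection{Random Daily Requirements}

If every customer draws a new requirement each day, $V_K$ can be linear in $K$. So can $E_K$ if forecast errors persist. We can then compare the protocol directly with negotiation.

Let $\kappa=0$. Suppose customer $i$ draws her type each day from a fixed unknown law, independently of the other customers, the past and $M^k$. Let her size be at most $\Delta_i$, where $\sum_i\Delta_i\le\Delta$. Put $\omega^2=\sum_i\Delta_i^2$, or $\omega=0$ if the types are deterministic. Suppose that $e^k$ has mean zero given the past, $M^k$ and the day's types, and that $\Ex\|e^k\|^2\le\nu^2$. Let $\tilde p^k$ be the total load under negotiation, which minimizes $\|M^k+\sum_ix_i\|^2$ with full knowledge of the day's types.

\begin{theorem}\label{thm:random}
For $\gamma\in(0,1]$, Algorithm~\ref{alg} satisfies
\[
\frac1K\sum_{k=1}^K\Ex\big(\|p^k\|^2-\|\tilde p^k\|^2\big)\le\omega^2+\gamma(\nu^2+\omega^2)+\frac{\Lambda\Delta^2}{\gamma K}.
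\]
\end{theorem}

With $\gamma=K^{-1/2}$ the gap is $\omega^2+O(K^{-1/2})$. For $N$ customers with $\Delta_i=\Delta/N$, we have $\omega^2\le\Delta^2/N$.

\subsection{Inelastic Customers and Other Costs}

An inelastic customer is a type with $u=0$ and $s=0$. Theorem~\ref{thm:main} for general types covers any number of them, without the company knowing who they are. The benchmark \eqref{eq:regret} then keeps their profiles fixed.

The cost $\|p\|^2$ may be replaced by any convex function $f^k$ that is known before day $k$ and has a $2$-Lipschitz gradient. In the proof of Lemma~\ref{lem:plan}, minimize $f^k$ instead, and use the price $\nabla f^k(m^k)$ and orders that sort it. For every feasible total load $p^*$, smoothness and convexity at $m^k$ give
\[
f^k(p^k)-f^k(p^*)\le\ip{\nabla f^k(m^k)}{p^k-p^*}+\|r^k\|^2\le\|r^k\|^2 .
\]
Theorem~\ref{thm:main} therefore holds unchanged.

\section{Conclusion}\label{s6}

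One-way communication suffices to follow the daily valley-filling optimum. Beyond forecast error, its cost is a charge of $\Theta(T\Delta^2)$ per turnover of the fleet, or $\Theta(\Delta^2\log T)$ for charging windows. The constant $C$ that we obtain for general types is large. We have also treated customers as price takers who accept the suggested tie-breaking. Customers who try to influence future prices are not covered.

\appendices

\section{Proofs of Lemmas \ref{lem:plan} and \ref{lem:gap}}

\emph{Lemma~\ref{lem:plan}.} Let $Z$ be the convex hull of the points $z_\sigma=\Delta X(\rho,\sigma)$. If $\sigma$ sorts a vector $v$, then $z_\sigma$ minimizes $\ip v\cdot$ over $Z$. Let $z$ minimize $\|c+z\|^2$ over $Z$, and put $m=c+z$. Then $z$ minimizes $\ip m\cdot$ over $Z$.

Given $v\in\R^T$, choose $\sigma$ that sorts $m$ and breaks ties by $v$. It sorts $m+\epsilon v$ for small $\epsilon>0$, so $\ip{m+\epsilon v}{z_\sigma-z}\le0$. Since $\ip m{z_\sigma-z}=0$, we get $\ip v{z_\sigma}\le\ip vz$. By separation, $z$ lies in the convex hull of those $z_\sigma$ for which $\sigma$ sorts $m$. All $z_\sigma$ have the same coordinate sum, so $T$ of them suffice by Carath\'eodory's theorem.

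\emph{Lemma~\ref{lem:gap}.} Every feasible total load $p^*$ satisfies $\ip{m^k}{p^k-p^*}\le0$. Hence
\[
\|p^k\|^2-\|p^*\|^2=\|p^k-m^k\|^2-\|p^*-m^k\|^2+2\ip{m^k}{p^k-p^*}\le\|p^k-m^k\|^2 .
\]

\section{Proof of Proposition \ref{prop:model}}\label{app:model}

On the probability simplex in $\R^n$, let
\[
H_n(w)=\sum_{v=1}^n\int_0^{w_v}\ln(1+nt)\,dt .
\]
This function and its partial derivatives lie in $[0,\ln(1+n)]$. Its Hessian is diagonal, with entries $1/(w_v+1/n)$. By Cauchy--Schwarz, $\sum_va_v^2/(w_v+1/n)\ge\|a\|_1^2/2$. Its Bregman divergence therefore satisfies
\begin{equation}\label{eq:pinsker}
\mathcal B_{H_n}(w,w')\ge\tfrac14\|w-w'\|_1^2 .
\end{equation}

\subsection{Window types}

For each interval $I$ and integer $1\le j\le|I|$, let $\theta_{I,j}$ have rate limit $\sqrt{2/j}$ on $I$ and require exactly $j$ full slots. Let $\Theta$ consist of these types and the zero type. It has $n=1+T(T+1)(T+2)/6<T^3$ points. Put $\Psi=4H_n$, so that (P1) holds with $\Lambda=12\ln T$.

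All greedy profiles are nonnegative and have norm at most $\sqrt2$, so any two are within distance $2$. Thus $\|X(\pi,\sigma)-X(\rho,\sigma)\|\le\|\pi-\rho\|_1$, and \eqref{eq:pinsker} gives (P2).

For (P3), take a window type of size one with interval $I$, rate limit $a$ and energy $(j+\lambda)a$, where $j$ is an integer and $0\le\lambda<1$. Then $a^2(j+\lambda^2)=1$, and $j\ge1$ because $u(t)\le s$. Its greedy profile is
\[
(1-\lambda)a\sqrt{j/2}\;X(\theta_{I,j},\sigma)+\lambda a\sqrt{(j+1)/2}\;X(\theta_{I,j+1},\sigma),
\]
where the second term is absent if $\lambda=0$. The two weights sum to at most $a\sqrt j\le1$. Give the remaining mass to the zero type.

\emph{Computation.} The set $Z$ of Lemma~\ref{lem:plan} equals $\Delta\sum_v\rho_v\mathcal F(v)$, since the support functions agree. So $m$ is found by a convex quadratic program in $O(T^4)$ variables. Finding $\mu$ is a linear feasibility problem whose dual separation oracle is ``sort by $m$ and break ties by $v$.'' The ellipsoid method solves it in polynomial time \cite{gls}. Line 6 of the algorithm becomes
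\[
1+n\rho_v^{k+1}=\max\Big\{1,\ \zeta\,(1+n\rho_v^k)\exp\big(\gamma\ip{r^k}{\Phi^k(v)}/(2G^2)\big)\Big\},
\]
where $\zeta>0$ normalizes the weights. Finite precision suffices. The function $\mathcal B(\pi,\cdot)$ is $4n$-Lipschitz in $\ell_1$, so rounding $\rho^{k+1}$ within the simplex by at most $1/(8nk^2)$ adds less than one to the telescoping sum in Appendix~\ref{app:main}.

\subsection{General types}

Let $\Theta$ consist of the types of size at most one, each labeled by an integer $\hat s\in\{1,\dots,T\}$ with $\hat s-1\le s\le\hat s$. Such types have $\|l\|\le1$ and $s\le\sqrt T$. They also have $u(t)\le1$, because a greedy profile fills its first slot completely. So $\Theta$ is compact, and (P3) holds with the label $\max\{1,\lceil s\rceil\}$.

\emph{Step 1: most rate limits are small.} Let $l+g^\circ$ be the greedy profile for an order of decreasing $u$. We claim that
\begin{equation}\label{eq:small}
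u(t)\le g^\circ(t)+3/\hat s\qquad\text{for all }t.
\end{equation}
Let $\lambda\le1$ be the largest value of $u$ on a slot that is not full, or zero if there is none. The first slot is full. At most one slot is partly filled, and it holds no more than the first. So the full slots hold at least $s/2$, and each nonempty one holds at least $\lambda$. Hence $\lambda s/2\le\|g^\circ\|^2\le1$, and $\lambda\hat s\le\lambda(s+1)\le3$. This proves \eqref{eq:small}. Summing over $t$ gives $\hat s\sum_tu(t)\le\hat ss+3T\le5T$, and so
\begin{equation}\label{eq:sqrt}
\sum_t\sqrt{\hat s\,u(t)}\le3T .
\end{equation}

\emph{Step 2: nested grids.} At level $j\ge0$ put $\epsilon=2^{-j}$ and use the grids
\[
l(t)\in\frac{\epsilon}{\sqrt T}\mathbb Z,\qquad s\in\epsilon\mathbb Z,\qquad u(t)\in\Big\{\frac{(i\epsilon)^2}{\hat s}:i=0,1,\dots\Big\}.
\]
Round each coordinate independently to one of its two neighboring grid points, preserving its mean and keeping the label. Let $Q_j(\theta)$ be the law of the result. It depends continuously on $\theta$.

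Rounded parameters need not lie in $\Theta$, but \eqref{eq:greedy} still defines $X$ for them. After any number of roundings,
\begin{equation}\label{eq:range}
0\le s\le\hat s,\qquad0\le u(t)\le\lceil\sqrt{\hat s}\rceil^2/\hat s\le2,
\end{equation}
because the endpoints $0$, $\hat s$ and $\lceil\sqrt{\hat s}\rceil^2/\hat s$ belong to the respective grids at every level.

Let $\Gamma_j$ be the set of outcomes of level-$j$ rounding applied to $\Theta$, and let $n_j=|\Gamma_j|$. An outcome is specified by $d=2T+2$ integers: the grid indices of $u$, $l$ and $s$, and the label. By \eqref{eq:sqrt}, their absolute values sum to at most
\[
(3T2^j+T)+(T2^j+T)+T2^j+T\le4d\,2^j .
\]
At most $2^d\binom{r+d}{d}$ integer vectors have $\ell_1$-norm at most $r$. Thus $n_j\le(10e\,2^j)^d$, and
\begin{equation}\label{eq:count}
\ln(1+n_j)\le d\,(4+j).
\end{equation}

\emph{Step 3: the effect of rounding does not grow with $T$.} Let $\theta$ satisfy \eqref{eq:range}, and let $\theta'=(l',u',s')$ be its rounding at scale $\epsilon$. We show that for every $\sigma$,
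\begin{equation}\label{eq:bias}
\|X(\theta,\sigma)-\Ex X(\theta',\sigma)\|\le17\epsilon .
\end{equation}
Since $\Ex l'=l$, it suffices to bound $\Ex\|g'-g\|$, where $g$ and $g'$ are the clipped terms in \eqref{eq:greedy}. Number the slots according to $\sigma$.

Let $v=\hat su(t)\in[a^2,(a+\epsilon)^2]$, where $a$ is a nonnegative multiple of $\epsilon$. The variance of $\hat su'(t)$ is $(v-a^2)((a+\epsilon)^2-v)$. This is at most $\epsilon^2v$ if $a=0$, and at most $(\epsilon^2/4)(2\sqrt v)(3\sqrt v)$ if $a\ge\epsilon$. So $\xi_t=u'(t)-u(t)$ satisfies
\[
\Ex\xi_t^2\le\tfrac32\epsilon^2u(t)/\hat s .
\]
Let $U_t$ and $U'_t$ be the partial sums of $u$ and $u'$. Then $W_t=U'_t-U_t$ is a martingale in the filtration that reveals $s'$ first. Let $\tau_0$ be the first $t\ge1$ with $U_t\ge s$, and $\tau_1$ the first $t\ge1$ with $U'_t\ge s'$, both capped at $T$. Put $\tau=\max\{\tau_0,\tau_1\}$. Both $g$ and $g'$ vanish after $\tau$.

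By \eqref{eq:range} and optional stopping, $U_{\tau_0}\le\hat s+2$ and $\Ex U_{\tau_1}=\Ex U'_{\tau_1}\le\hat s+2$. So $\Ex U_\tau\le6\hat s$, and
\[
\Ex W_\tau^2=\Ex\sum_{t\le\tau}\xi_t^2\le\tfrac32\epsilon^2\,\Ex U_\tau/\hat s\le9\epsilon^2 .
\]
By Doob's $L^2$ inequality, $\zeta=|s'-s|+\max_{t\le\tau}|W_t|$ has mean at most $7\epsilon$. For $t\le\tau$,
\[
|g'(t)-g(t)|\le|\xi_t|+\Big([s+\zeta-U_{t-1}]_0^{u(t)}-[s-\zeta-U_{t-1}]_0^{u(t)}\Big).
\]
The terms in parentheses are nonnegative. They sum to at most $2\zeta$, because $\sum_t[x-U_{t-1}]_0^{u(t)}=[x]_0^{U_T}$. Hence $\Ex\|g'-g\|\le3\epsilon+14\epsilon$, which proves \eqref{eq:bias}.

\emph{Step 4: a multiscale expansion.} Write $I_jX(\theta,\sigma)=\Ex_{v\sim Q_j(\theta)}X(v,\sigma)$. Put $\psi_0=X$ on $\Gamma_0$, and $\psi_j=X-I_{j-1}X$ on $\Gamma_j$ for $j\ge1$. The grids are nested, and a law on two points is determined by its mean. Therefore $I_jI_{j-1}=I_{j-1}$. Also $I_jX\to X$ by continuity. Telescoping gives
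\begin{equation}\label{eq:expand}
X(\theta,\sigma)=\sum_{j\ge0}\Ex_{v\sim Q_j(\theta)}\psi_j(v,\sigma).
\end{equation}
By \eqref{eq:bias}, $\|\psi_j\|\le34\cdot2^{-j}$ for $j\ge1$. This also holds for $j=0$. Indeed, a level-zero outcome has $\|l'\|\le2$ and $u'\le2u+2/\hat s\le2g^\circ+8/\hat s$. Since $\sum_tg'(t)\le\hat s$, we get $\|g'\|^2\le\ip{g'}{u'}\le2\|g'\|+8$, so $\|g'\|\le4$.

\emph{Step 5: the regularizer.} Extend $Q_j$ linearly to measures, and define
\[
\Psi(\rho)=8\cdot34^2\sum_{j\ge0}2^{-j}H_{n_j}(Q_j\rho).
\]
By \eqref{eq:count}, this series and the series of its derivatives converge uniformly. So $\Psi$ has the required regularity, and (P1) holds with
\[
\Lambda=8\cdot34^2\,d\sum_{j\ge0}2^{-j}(4+j)=80\cdot34^2\,d=O(T).
\]
Put $a_j=\|Q_j\pi-Q_j\rho\|_1$. By \eqref{eq:expand}, Cauchy--Schwarz and \eqref{eq:pinsker},
\[
\|X(\pi,\sigma)-X(\rho,\sigma)\|^2\le34^2\Big(\sum_j2^{-j}a_j\Big)^2\le2\cdot34^2\sum_j2^{-j}a_j^2\le\mathcal B(\pi,\rho).
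\]
This is (P2).

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\bar\pi^1,\dots,\bar\pi^K$ be any probability measures on $\Theta$, and let $\bar V=\sum_{k\ge2}d_{\rm TV}(\bar\pi^k,\bar\pi^{k-1})$. Define
\[
\varepsilon^k=p^k-\kappa p^{k-1}-M^k-\Phi^k(\bar\pi^k),\qquad\delta^k=\Phi^k(\bar\pi^k)-\Phi^k(\rho^k).
\]
Since $m^k=M^k+\kappa p^{k-1}+\Phi^k(\rho^k)$, we have $r^k=\varepsilon^k+\delta^k$. We first prove
\begin{equation}\label{eq:master}
(1-\gamma)\sum_k\|r^k\|^2+\sum_k\|\delta^k\|^2\le\sum_k\|\varepsilon^k\|^2+\frac{G^2\Lambda(1+\bar V)}{\gamma}.
\end{equation}

First-order optimality in line 6 gives
\[
2\gamma\ip{r^k}{\Phi^k(\bar\pi^k)-\Phi^k(\rho^{k+1})}\le G^2\big[\mathcal B(\bar\pi^k,\rho^k)-\mathcal B(\bar\pi^k,\rho^{k+1})-\mathcal B(\rho^{k+1},\rho^k)\big].
\]
By (P2), $\|\Phi^k(\pi)-\Phi^k(\rho)\|^2\le G^2\mathcal B(\pi,\rho)$. Hence
\[
2\gamma\ip{r^k}{\Phi^k(\rho^{k+1})-\Phi^k(\rho^k)}\le\gamma^2\|r^k\|^2+G^2\mathcal B(\rho^{k+1},\rho^k).
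\]
Adding the two inequalities,
\[
2\gamma\ip{r^k}{\delta^k}\le\gamma^2\|r^k\|^2+G^2\big[\mathcal B(\bar\pi^k,\rho^k)-\mathcal B(\bar\pi^k,\rho^{k+1})\big].
\]
After dropping the final term $-\mathcal B(\bar\pi^K,\rho^{K+1})\le0$, the brackets sum to
\[
\Psi(\bar\pi^K)-\Psi(\rho^1)-\ip{\nabla\Psi(\rho^1)}{\bar\pi^1-\rho^1}-\sum_{k=2}^K\ip{\nabla\Psi(\rho^k)}{\bar\pi^k-\bar\pi^{k-1}}.
\]
This is at most $\Lambda(1+\bar V)$, by (P1) and the optimality of $\rho^1$. Substituting $2\ip{r^k}{\delta^k}=\|r^k\|^2+\|\delta^k\|^2-\|\varepsilon^k\|^2$ yields \eqref{eq:master}.

Now let $\bar\pi^k$ be the image of $\pi^k$ under (P3). A Markov kernel does not increase total variation, so $\bar V\le V_K$. Greedy profiles are positively homogeneous in the type, so the EV load on day $k$ is $\Delta X(\pi^k,\mu^k)$. It follows that
\[
\varepsilon^k=e^k+\kappa\Delta\big(X(\pi^k,\mu^{k-1})-X(\pi^{k-1},\mu^{k-1})\big),
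\]
where the second term is zero for $k=1$. Its norm is at most $2\Delta\,d_{\rm TV}(\pi^k,\pi^{k-1})$, and $d_{\rm TV}\le1$. Therefore
\[
\sum_k\|\varepsilon^k\|^2\le(1+\gamma)E_K+4(1+1/\gamma)\Delta^2V_K .
\]
By Lemma~\ref{lem:gap}, $R_K\le\sum_k\|r^k\|^2$. For $\gamma\le1/2$, \eqref{eq:master} and $G\le2\Delta$ give
\[
R_K\le(1+4\gamma)E_K+\frac{12\Delta^2V_K}{\gamma}+\frac{8\Lambda\Delta^2(1+V_K)}{\gamma}.
\]
Since $\Lambda\ge3$, the first claim follows. If $\kappa=0$ and $E_K=0$, then $r^k=\delta^k$, and \eqref{eq:master} with $\gamma=1$ gives the second.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

To see that $A\ge1$, take one customer who must split energy $\Delta$ freely between slots $1$ and $2$. Let the forecast be flat, and let $e^k=\pm(\Delta/4)(1,-1,0,\dots,0)$ with independent fair signs. The optimum equalizes the two slots. Any schedule chosen without knowing the sign has expected excess cost at least $\|e^k\|^2$. Letting $K\to\infty$ gives $A\ge1$.

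\subsection{The masking construction}

We work with a fleet of total size at most $\Delta_0$. Scaling all loads by $\Delta/\Delta_0$ multiplies costs by $\Delta^2/\Delta_0^2$.

Two slots $a$ and $b$ are distinguished. One customer, the \emph{balancer}, must split one unit freely between them. Her size is one. The other customers are \emph{hidden} and cannot use slot $b$.

Each day a ranking assigns the values $1,\dots,T-1$ to the slots other than $b$, and $b$ receives the rank of $a$. The forecast is $M=L\cdot\mathrm{rank}$, with $L\ge(4+2A)\Delta_0$. Let $h$ be the total greedy load of the hidden customers for this ranking. In each application,
\begin{equation}\label{eq:label}
y:=h(a)\in\{0,1\},\quad\text{and $h$ is a known function of the ranking and $y$.}
\end{equation}
Let $z$ be the load that the hidden customers actually choose. Set $D=M+e$ with $e=h-z$. If the balancer's profile is $x$, the total load is
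\[
p=M+h+x .
\]
So whatever the hidden customers do, the company and the balancer learn only $y$. We claim that the day's regret is at least
\begin{equation}\label{eq:mask}
2\Big(x(a)-\frac{1-y}{2}\Big)^2+A\|e\|^2 .
\end{equation}

Let $d_j$ be the sum of $e$ over the $j$ lowest-ranked slots other than $b$. The greedy load maximizes these partial sums, so $d_j\ge0$, and $d_0=d_{T-1}=0$. Summation by parts gives
\[
-\ip Me=L\sum_jd_j\ge\tfrac L2\|e\|_1\ge\tfrac L2\|e\| .
\]
Compare with the feasible schedule in which the hidden customers draw $h$ and the balancer uses $x^*$ with $x^*(a)=(1-y)/2$. The regret is at least
\[
\big(\|M+h+x\|^2-\|M+h+x^*\|^2\big)-2\ip Me-2\ip{h+x^*}{e}-\|e\|^2 .
\]
Since $M(a)=M(b)$, the first term equals $2(x(a)-x^*(a))^2$. Since $\|h+x^*\|\le\Delta_0$ and $\|e\|\le2\Delta_0$, the rest is at least $(L-4\Delta_0)\|e\|\ge A\|e\|^2$. This proves \eqref{eq:mask}.

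If $y$ is a fair bit given the balancer's information, the first term of \eqref{eq:mask} has mean at least $1/8$. It remains to construct hidden customers who supply many fair bits. Call the slots other than $a$ and $b$ \emph{test slots}.

\subsection{The three classes}

(i) One hidden customer needs one unit. Her rate limit is one on $a$ and on a uniformly random set of test slots, and zero elsewhere. On day $j\le T-2$, rank the $j$-th test slot first and $a$ second. Her greedy load falls on that test slot if it is available, and on $a$ otherwise. So \eqref{eq:label} holds, and there are $T-2$ independent fair bits. Here $\Delta_0=2$.

(ii) Let $b=1$ and $a=2$. The hidden customer needs one unit and has rate limit one on $\{2,\dots,t^*\}$. The deadline $t^*$ is uniform among $2^J$ consecutive values in $\{2,\dots,T\}$, where $J=\lfloor\log_2(T-1)\rfloor$. Each day, rank first the smallest slot in the upper half of the deadlines still possible, and rank $a$ second. Then \eqref{eq:label} holds, and $y$ tells which half contains $t^*$. This gives $J$ fair bits, with $\Delta_0=2$.

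(iii) Let $r=\lfloor(T-2)/2\rfloor$. Draw independent fair bits $y_S$ for all $r$-sets $S$ of test slots, and put $y_S=0$ for other sets. On the slots other than $b$, define
\[
f(S)=2\min\{|S|,r\}-y_S .
\]
This function is monotone. It also satisfies $f(S\cup i)+f(S\cup j)\ge f(S\cup\{i,j\})+f(S)$. For $|S|=r-1$ the unperturbed function has slack two, and otherwise the perturbation can only lower the right side. Let the hidden device have the base polytope of $f$, whose size is at most $2\sqrt r$.

Use one day for each $r$-set $S$, ranking $S$ first and $a$ next. In this order the greedy load is $(2,\dots,2,\,2-y_S,\,y_S,\,0,\dots,0)$, so \eqref{eq:label} holds. There are $\binom{T-2}{r}=\Omega(2^T/\sqrt T)$ fair bits, and $\Delta_0^2=O(T)$.

In each case, every fair bit contributes at least $\Delta^2/(8\Delta_0^2)$ to $\Ex[R_K-AE_K]$ after scaling. Repeat the construction $1+V$ times with independent hidden customers. The turnover is at most $V$, and the theorem follows.

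\section{Proof of Theorem \ref{thm:hard}}

Suppose such a protocol exists. Choose an integer $c'>\max\{1,c/\beta\}$, and take $q$ and $P$ from Assumption~\ref{as:prg}. Use $T=qn+4$ slots: test slots $(j,i)$ for $j\le q$ and $i\le n$, an overflow slot $o$, and slots $a,a',b$.

For each $v\in\{0,1\}^q$ there is a hidden customer who needs $q$ units. Her nonzero rate limits are:
\begin{itemize}
\item one on each test slot $(j,i)$ with $w_i\ne v_j$;
\item $q-1$ on $o$;
\item one on $a$ if $P(v)=1$, and one on $a'$ otherwise.
\end{itemize}
With the balancer, the total size is at most the constant $\Delta_0=q2^q+1$. Take $\Delta=\Delta_0$.

For a tuple $(i_1,\dots,i_q)$, rank the slots $(1,i_1),\dots,(q,i_q)$ first, followed by $o$, $a$, $a'$ and then the rest. Put $v^*=(w_{i_1},\dots,w_{i_q})$. Under the greedy rule, customer $v$ draws one unit in slot $(j,i_j)$ exactly when $v_j\ne v_j^*$. If $v\ne v^*$, her remaining demand fits in $o$. Customer $v^*$ has one unit left after $o$. So with $y=P(v^*)$,
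\[
h(j,i_j)=2^{q-1},\qquad h(o)=q2^{q-1}-1,\qquad h(a)=y,\qquad h(a')=1-y,
\]
and $h$ vanishes elsewhere. Thus \eqref{eq:label} holds.

Apply the masking construction with $A=T^c$ to $K=n^{c'}$ labeled tuples. The forecasts can be taken to be integers of polynomial size. The total load $M+h+x$ is computable from the tuple, its label and the balancer's profile. We can therefore simulate the company and the balancer in polynomial time without knowing $w$. Before using each label, predict it to be $1$ if $x(a)<1/4$, and $0$ otherwise.

A wrong prediction makes the first term of \eqref{eq:mask} at least $1/8$. If the labels come from $P$ and $w$, the assumed guarantee bounds the expected number of mistakes by $8T^c\Delta_0^2K^{1-\beta}=o(K)$. If the labels are independent fair bits, the number of mistakes is binomial with mean $K/2$. Testing for fewer than $K/3$ mistakes distinguishes the two cases with advantage tending to one. This contradicts Assumption~\ref{as:prg}.

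\section{Proof of Theorem \ref{thm:random}}

Let $\bar\pi$ be the mean of the image of $\pi^k$ under (P3). It does not depend on $k$. Put $\zeta^k=\sum_ix_i^k-\Delta X(\bar\pi,\mu^k)$. Given the past and $M^k$, this is a sum of independent centered vectors, so $\Ex\|\zeta^k\|^2\le\omega^2$.

Apply \eqref{eq:master} with $\bar\pi^k=\bar\pi$. Then $\varepsilon^k=e^k+\zeta^k$ has conditional mean zero and $\Ex\|\varepsilon^k\|^2\le\nu^2+\omega^2$. The vector $\delta^k$ is determined by the past and $M^k$. Hence $\Ex\|r^k\|^2=\Ex\|\varepsilon^k\|^2+\Ex\|\delta^k\|^2$, and
\begin{equation}\label{eq:delta}
(2-\gamma)\sum_k\Ex\|\delta^k\|^2\le\gamma K(\nu^2+\omega^2)+\Lambda\Delta^2/\gamma .
\end{equation}
The error $e^k$ is centered given both schedules. Replacing $D^k$ by $M^k$ therefore leaves the expected cost difference unchanged. Lemma~\ref{lem:gap}, applied with base load $M^k$, gives
\[
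\Ex\big(\|p^k\|^2-\|\tilde p^k\|^2\big)\le\Ex\|\zeta^k+\delta^k\|^2\le\omega^2+\Ex\|\delta^k\|^2 .
\]
Summing over $k$ and using \eqref{eq:delta} with $2-\gamma\ge1$ completes the proof.

\end{document}
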